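# Pessimistic Learning to Rank Is Nearly Instance-Optimal under Monotone Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by lower confidence bounds (LCBs) is usually justified by worst-case error bounds. We compare it instead with the best rule for each individual instance. We assume that attraction probabilities are bounded away from 0 and 1 and have valid confidence intervals. We also assume that item exposures are independent, do not favor worse items, and satisfy a power-law regularity condition. Then sorting by a sufficiently wide LCB is within a factor $1+\varepsilon$, plus an additive $\delta$, of every rule that knows the instance up to item names and receives $\lambda$ times less data. The factor $\lambda$ is polynomial in the list length and $1/\varepsilon$, polylogarithmic in the number of items and $1/\delta$, and independent of gaps and coverage. The comparison holds for every order statistic of every prefix of the list. It thus covers the error in the position-based model, the log-scale error in the cascade and dependent-click models, and Bayes rules for exchangeable priors. Maximum likelihood ranking has no such guarantee. No rule has it without a data advantage, monotone logging, and a tail condition.

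## 1 Introduction

Off-policy learning to rank chooses a list from the clicks collected by an earlier system. Such logs are uneven: a few items receive most of the traffic, and the rest are barely observed. Sorting by click rate then rewards luck. Cief, Kveton, and Kompan [7] proposed sorting by item-level LCBs instead. They bounded the error by the uncertainty of the optimal list, and observed that LCBs outperform maximum likelihood estimation (MLE) over a wide range of interval widths.

That bound does not say whether pessimism is the right use of the data. It is vacuous when an optimal item is rarely logged, and it does not compare LCBs with any alternative. A natural alternative is the Bayes rule, which needs the distribution of item quality and a model of the old system. We ask how much is lost by knowing neither.

Known answers are negative. With fixed counts, no offline rule is optimal on all instances [20], and LCB rules can be arbitrarily worse than the Bayes rule on the same data [1]. We show that the answer changes when the pessimist has a moderate data advantage and the logging policy is regular and no worse than random. Our contributions are:

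- **Instance optimality.** Under Assumptions 1 to 3, with attraction probabilities in $[\beta,1-\beta]$, one LCB rule nearly matches every rule tailored to the instance and given $\lambda$ times less data (Theorem 3 and Corollary 4). It needs no prior, and only the regularity exponents of the logging policy.
- **Fixed counts.** With randomized widths, the guarantee extends to deterministic counts that decay at most polynomially with rank, under any exchangeable prior on $[\beta,1-\beta]^L$ (Theorem 5).
- **Limits.** MLE and narrow intervals fail. Every rule needs $\lambda=\Omega(\log(1/\delta)/\log\log(1/\delta))$, and neither monotonicity nor the lower tail condition can be dropped (Theorem 6).

## 2 Related Work

**Pessimistic Off-Policy Optimization:** Pessimism is nearly minimax optimal over classes defined by coverage of the optimal policy [13, 14, 18], including combinatorial problems such as ranking [15]. Di et al. [10] characterize minimax rates for offline bandits with convex reward classes. These results concern the hardest instance in a class. Xiao et al. [20] show that greedy, optimistic, and pessimistic rules are all nearly minimax optimal, and that no rule is instance-optimal for fixed counts. They also compare upper bounds for these rules when a random subset of arms is well observed.

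**Selection under Unequal Noise:** With equal sample sizes, sorting by sample means is optimal among rules that ignore item names [2, 11]. For choosing one item under unequal Gaussian noise, Bax et al. [3] show that a small pessimistic penalty improves on the greedy rule. Azizzadenesheli et al. [1] show that such penalties can still be far from Bayes-optimal. They give another rule that earns a constant fraction of the best reward when enough items have low noise. Mahdian et al. [16] approximate the minimax regret within a constant. We approximate the error on each instance, for whole lists, and allow the counts to carry information about quality.

**Unknown Priors:** Empirical Bayes and compound decision methods learn a selection rule from many items, and have additive guarantees that improve as the number of items grows [6, 8]. Ours is multiplicative and holds for any number of items. We take the benchmark of an oracle that knows everything except names from competitive distribution estimation [17, 19]. Trading knowledge of a prior for extra resources follows Bulow and Klemperer [4]. Our exchange arguments descend from those in [2, 11].

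## 3 Setting

We fix one context. There are $L$ items, and a list $A=(a_1,\dots,a_K)$ consists of $K$ distinct items. Item $a$ has attraction probability $\theta_a\in[\beta,1-\beta]$, where $\beta\in(0,1/2]$. For the analysis, we number the items so that $\theta_1\ge\dots\ge\theta_L$. Ranking rules do not see this numbering.

The logging policy gives item $a$ a recorded *exposure* $m_a>0$, such as total traffic times the item's propensity. The item is displayed $\lfloor m_a\rfloor$ times. Each display has an independent $\mathrm{Ber}(\theta_a)$ *attraction indicator*, which the clicks may or may not reveal.

The exposures are independent, with densities $f_a$. Let
$$S_a(m)=\mathbb P(m_a>m),\qquad \Lambda_a(m)=-\log\mathbb P(m_a\le m).$$

**Assumption 1 (monotone logging).** If $a<b$ and $m>m'$, then $f_a(m)f_b(m')\ge f_a(m')f_b(m)$.

**Assumption 2 (regular tails).** There are $\gamma>0$ and $\Gamma\ge1$ such that, for all $a$, $m>0$, and $z\ge1$,
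$$z^{\gamma}\Lambda_a(zm)\le\Lambda_a(m)\le z^{\Gamma}\Lambda_a(zm).$$

For example, let $m_a=\mu_a\xi_a^{-\alpha}$, where the $\xi_a$ are independent standard exponentials, $\alpha>0$, and $\mu_1\ge\dots\ge\mu_L>0$ are arbitrary. Log-exposure is then any monotone function of quality plus Gumbel noise. Since $\Lambda_a(m)=(\mu_a/m)^{1/\alpha}$, both assumptions hold. Equal $\mu_a$ give Zipf-like traffic that is unrelated to quality.

**Competitors:** A *$\lambda$-competitor* sees one record per item, containing $m_a$ and $\lfloor m_a/\lambda\rfloor$ attraction indicators. The records are sorted by exposure and carry no names. The competitor returns a list of records. It may be randomized, and it may depend arbitrarily on $(\theta_a,f_a)_{a\le L}$ and the click model. Hiding the names is necessary, since otherwise it would return $(1,\dots,K)$ without looking at the data.

## 4 Pessimistic Optimization

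We study the frequentist rule of [7], with widths computed from exposures.

> **Algorithm 1.** Given estimates $\hat\theta_a$ and a width $c$, sort the items in decreasing order of $\hat\theta_a-c/\sqrt{m_a}$. Return the first $K$ as $\hat A$.

The click model enters the estimates only through the following condition.

**Assumption 3 (valid intervals).** With probability at least $1-\delta/2$, all items satisfy $|\hat\theta_a-\theta_a|\le\sigma/\sqrt{m_a}$.

Hoeffding's inequality gives this in the following cases, with $\hat\theta_a=0$ for an item without usable observations.

- If all indicators are observed, then $\sigma^2=\log(4L/\delta)$ suffices.
- In the cascade and dependent-click models, suppose that $\lfloor m_a/K\rfloor$ displays of each item are at the first position. Then $\sigma^2=K\log(4L/\delta)$ suffices.
- In the position-based model, divide each click by its known examination probability, which is at least $\rho_K>0$. Then $\sigma^2=\log(4L/\delta)/\rho_K^2$ suffices.

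## 5 Structured Values

We consider list values of the form
$$U(A)=\sum_{k=1}^K u_k(\theta_{a_k}),\tag{1}$$
where $u_{K+1}=0$ and each $u_k-u_{k+1}$ is nonnegative and nondecreasing. The list $A_*=(1,\dots,K)$ is optimal, and the error of a random list is $\mathrm{Err}(A)=\mathbb E[U(A_*)-U(A)]$. The standard click models [5] fit this form once positions are ordered by importance.

**Position-Based Model (PBM):** The expected number of clicks is (1) with $u_k(\theta)=\rho_k\theta$, where $\rho_1\ge\dots\ge\rho_K$ are the examination probabilities.

**Dependent-Click Model (DCM):** Let $\tau_1\ge\dots\ge\tau_K$ be the probabilities of leaving satisfied after a click. The probability of satisfaction is $V(A)=1-\prod_k(1-\tau_k\theta_{a_k})$. Its log-scale version $U=-\log(1-V)$ is (1) with $u_k(\theta)=-\log(1-\tau_k\theta)$.

**Cascade Model (CM):** This is the case $\tau_k=1$ of the DCM.

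## 6 Analysis

We bound the failure probability of Algorithm 1 from above, and that of every competitor from below, by the same quantity. All proofs are in the appendix. Assumptions 1 to 3 are in force up to Corollary 4.

Fix $\varepsilon,\delta\in(0,1/2]$ and set
$$\eta=\frac{\varepsilon}{10},\qquad \ell=\log\frac{40L}{\delta},\qquad \nu=\frac{16K\ell}{\eta},\qquad s=\nu^{1/\gamma}.$$
Choose any
$$c\ge\frac{5\Gamma K\sigma}{\eta},\qquad \lambda\ge\frac{512K^2\ell c^2s^5}{\eta^2\beta^2}.\tag{2}$$
For fixed $\gamma$, the smallest such $\lambda$ is polynomial in $K$, $\ell$, $\sigma$, $\Gamma$, $1/\varepsilon$, and $1/\beta$.

For $1\le p\le k\le K$, let $\theta_{p,k}(A)$ be the $p$-th largest attraction probability among the first $k$ items of $A$. Fix $p$, $k$, and a level $x$. Call the items with $\theta_a\ge x$ *good*, say $1,\dots,g$, and call the others *bad*. A list *fails* if $\theta_{p,k}(A)<x$. Equivalently, its first $k$ positions hold at least $r=k-p+1$ bad items. If $g<p$, every list fails, so we assume $g\ge p$.

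For a good item, let $M_a=4c^2/(\theta_a-\theta_g)^2\in(0,\infty]$. Call the level *easy* if $\sum_{a=p}^g\Lambda_a(M_a)\ge p\ell$. For a level that is not easy, we make the following definitions.

- $M$ solves $\sum_{a=p}^g\Lambda_a(M)=p\ell$. Let $t=2c/\sqrt M$ and $\bar M_a=\min\{M_a,sM\}$.
- A good item is *safe* if $a<p$ and $\Lambda_a(\bar M_a)>\ell$. Let $u$ be the number of safe items and $\mathcal G$ the set of remaining good items.
- $\mathcal B$ is the set of bad items with $\theta_g-\theta_b<t$.
- $Y$ is the $(p-u)$-th largest exposure in $\mathcal G$.
- $\varphi(y)$ is the probability that at least $r$ items of $\mathcal B$ have exposure above $y$, and $\Phi=\mathbb E\varphi(Y)$.

The items in $\mathcal G\cup\mathcal B$ are those that Algorithm 1 may confuse. The number $\Phi$ is the failure probability of ordering them by exposure alone.

**Lemma 1 (failure of pessimism).** If the level is easy, $\hat A$ fails with probability at most $\delta$. Otherwise it fails with probability at most $e^{\eta}\Phi/(1-\eta)+11\delta/20$.

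**Lemma 2 (failure of any competitor).** If the level is not easy, every $\lambda$-competitor fails with probability at least $e^{-\eta}[(1-4\eta)\Phi-\delta/8]$.

Lemma 2 is the main step. The competitor's clicks can be very informative in aggregate, and $\Phi$ can be tiny, so a total variation bound does not suffice. We instead compare assignments of items to records that differ in at most $2K$ places.

**Theorem 3 (instance optimality).** Suppose that Assumptions 1 to 3 and (2) hold. For every $\theta\in[\beta,1-\beta]^L$, every $\lambda$-competitor $\tilde A$, all $p\le k\le K$, and all $x$,
$$\mathbb P\big(\theta_{p,k}(\hat A)<x\big)\le(1+\varepsilon)\,\mathbb P\big(\theta_{p,k}(\tilde A)<x\big)+\delta.\tag{3}$$

The competitor may be chosen separately for each $(p,k,x)$. The list $\hat A$ is the same for all of them.

**Corollary 4 (error in click models).** Under the same conditions, every value (1) satisfies
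$$\mathrm{Err}(\hat A)\le(1+\varepsilon)\,\mathrm{Err}(\tilde A)+\delta\,U(A_*).$$
In the CM and DCM, the same bound holds for errors measured in $V$, with $1+\varepsilon$ replaced by $(1+\varepsilon)/(1-V(A_*))$.

Under an exchangeable prior on instances, item names carry no information, so the Bayes rule is a competitor. Averaging Corollary 4 therefore compares Algorithm 1 with the Bayes rule of every such prior that is supported on instances satisfying our conditions.

Two logging policies illustrate the range of the result. If the $\mu_a$ in Section 3 decrease quickly, a competitor can rank almost perfectly by copying the logging policy, and Algorithm 1 matches it. If they are equal, exposure says nothing about quality and the best item is usually in the tail. Algorithm 1 matches the competitor here too, without knowing which case it faces.

When logging is unrelated to quality, the counts need not be random.

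**Theorem 5 (fixed counts).** Let $n_1\ge\dots\ge n_L\ge1$ be integers with $n_i\le D(j/i)^\alpha n_j$ for all $i\le j$, where $D\ge1$ and $\alpha\ge0$. Match the items, with $\theta\in[\beta,1-\beta]^L$, to these counts uniformly at random, and observe $n_i$ indicators in record $i$. Then an LCB rule with randomized widths satisfies (3), with $2\delta$ in place of $\delta$, against every rule that knows the multiset of attraction probabilities and sees $\lfloor n_i/\lambda'\rfloor$ indicators in record $i$. For fixed $\alpha$, the factor $\lambda'$ is polynomial in $K$, $\ell$, $D$, $1/\varepsilon$, and $1/\beta$.

By averaging, this covers fixed counts with attraction probabilities drawn i.i.d. from an unknown prior on $[\beta,1-\beta]$.

## 7 Baselines and Limits

**Theorem 6.** Let $K=1$, $\beta=1/4$, and $\varepsilon\le1/2$. Suppose that the rule under study sees all $\lfloor m_a\rfloor$ indicators of each item and does not know $\theta$.

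(a) *MLE fails.* There are instances satisfying Assumptions 1 and 2, with identically distributed exposures and $L\to\infty$, on which MLE with uniform tie-breaking fails with probability at least $1/10$. On the same instances, a $\sqrt L$-competitor fails with probability $e^{-\Omega(L^{1/4})}$.

(b) *Pessimism is needed.* Fix any $\lambda$ and $c\ge0$. If Algorithm 1 with sample means satisfies (3) whenever Assumptions 1 and 2 hold with $\gamma=\Gamma=1$, then $\mathbb P(Z>2c)\le5\delta$ for a standard normal $Z$. Thus $c=\Omega(\sqrt{\log(1/\delta)})$ as $\delta\to0$.

(c) *A data advantage is needed.* For small $\delta$, there is an $L$ such that any rule satisfying (3) whenever Assumptions 1 and 2 hold with $\gamma=\Gamma=1$ needs $\lambda=\Omega(\log(1/\delta)/\log\log(1/\delta))$.

(d) *Conditions on logging are needed.* Let $\delta\le1/50$. If Assumption 1 or the left inequality in Assumption 2 is removed, no rule satisfies (3) for any $\lambda$, even with two items.

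## 8 Conclusions

Under monotone logging with regular tails, knowing the prior and the logging policy is worth at most the data factor $\lambda$, up to the tolerances $\varepsilon$ and $\delta$. Sorting by an LCB achieves this, and sorting by the MLE does not.

The result has limits. Our $\lambda$ is large and is not a tuning recommendation. Theorem 6(c) is our only lower bound on it, so the right dependence on $K$, $\varepsilon$, and $\beta$ remains open. In the CM and DCM, the factor $1+\varepsilon$ is proved only on the log scale. We also do not know whether another rule could dispense with the right inequality in Assumption 2.

## Appendix A: Elementary Facts

Note that $\ell\ge4$ and $Le^{-\ell}=\delta/40$. Since $S_a=1-e^{-\Lambda_a}$, we have $\Lambda_a/(1+\Lambda_a)\le S_a\le\Lambda_a$. Assumption 2 and the concavity of $1-e^{-y}$ give
$$\Lambda_a(sm)\le\Lambda_a(m)/\nu,\qquad S_a(m)\le z^\Gamma S_a(zm)\quad(z\ge1).\tag{4}$$
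For $a<b$ and $m>m'$, integrating Assumption 1 over $(m,\infty)\times(m',m]$ gives
$$S_a(m)S_b(m')\ge S_a(m')S_b(m).\tag{5}$$
Letting $m'\to0$ shows that $S_a\ge S_b$, and hence $\Lambda_a\ge\Lambda_b$.

**Fact 1 (thinning).** Let $X$ and $X'$ be sums of independent Bernoulli variables with means $q_i$ and $q_i'\ge\kappa q_i$, where $\kappa\in(0,1]$. Then $\mathbb P(X'\ge j)\ge\kappa^j\,\mathbb P(X\ge j)$ for every integer $j\ge0$.

*Proof.* Keep each success of $X$ independently with probability $\kappa$. The result is stochastically at most $X'$. Given $X\ge j$, the first $j$ successes all survive with probability $\kappa^j$. ∎

**Fact 2 (grouping).** Let $y_1\ge\dots\ge y_g\ge0$ and $\sum_{a=p}^g y_a\ge p\ell$. Among independent events with probabilities $1-e^{-y_a}$, at least $p$ occur with probability at least $1-pe^{-\ell}$.

*Proof.* Group the indices by residue modulo $p$. Each group has total at least $y_p+y_{2p}+\dots\ge\frac1p\sum_{a\ge p}y_a\ge\ell$. So it contains no success with probability at most $e^{-\ell}$. ∎

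Call a competitor's record with $n$ indicators, $n_+$ of them positive, *typical for $\theta$* if $|n_+-n\theta|\le\sqrt{n\ell/2}$. Let $Q=16c^2s^5$.

**Fact 3 (close likelihoods).** Let $\theta,\theta'\in[\beta,1-\beta]$. Suppose that a record with exposure $m$ is typical for $\theta$, and that $m(\theta-\theta')^2\le Q$. Then the log-likelihoods of its indicators under $\theta$ and $\theta'$ differ by at most $\eta/(2K)$.

*Proof.* Let $d=|\theta-\theta'|$. The difference equals
$$(n_+-n\theta)(\operatorname{logit}\theta'-\operatorname{logit}\theta)-n\,\mathrm{KL}(\theta\|\theta').$$
The logits differ by at most $2d/\beta$, and $\mathrm{KL}(\theta\|\theta')\le2d^2/\beta$. So the absolute difference is at most $(\sqrt{2\ell nd^2}+2nd^2)/\beta$. By (2), $nd^2\le Q/\lambda\le\eta^2\beta^2/(32K^2\ell)$, which gives the claim. ∎

We also use Harris's inequality [12]: two bounded, coordinatewise nonincreasing functions of independent real random variables have nonnegative covariance.

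## Appendix B: Proofs of Instance Optimality

### Proof of Lemma 1

On the event of Assumption 3, the index of item $a$ is $\theta_a-w_a$, where $(c-\sigma)/\sqrt{m_a}\le w_a\le(c+\sigma)/\sqrt{m_a}$. If a bad item $b$ is ranked above a good item $a$, then $0\le\theta_a-\theta_b\le w_a-w_b$. Therefore
$$\theta_a-\theta_b<\frac{2c}{\sqrt{m_a}},\qquad m_b\ge\frac{m_a}{\zeta},\tag{6}$$
where
$$\zeta=\Big(\frac{c+\sigma}{c-\sigma}\Big)^2\le e^{5\sigma/c}\le e^{\eta/(\Gamma K)}.$$
In particular, a good item with $m_a>M_a$ is ranked above all bad items.

The sequence $\Lambda_a(M_a)$ is nonincreasing in $a$. If the level is easy, Fact 2 provides $p$ such good items, except with probability $pe^{-\ell}$. This proves the first claim.

Now suppose that the level is not easy. By Fact 2 and the definition of safe items, the following both hold except with probability $2Le^{-\ell}=\delta/20$:

- At least $p$ good items have exposure above $M$.
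- Every safe item has $m_a>\bar M_a$.

Assume these events, and suppose that $\hat A$ fails. Let $b_1,\dots,b_r$ be its first $r$ bad items. At most $p-1$ good items precede $b_r$. So every set of $p$ good items has a member ranked below all the $b_i$.

Apply this first to $p$ good items with exposure above $M$. By (6), every $b_i$ lies in $\mathcal B$.

Next apply it to the safe items together with the $p-u$ most exposed items of $\mathcal G$, and let $a$ be the resulting member. If $a\in\mathcal G$, then $m_a\ge Y$. If $a$ is safe, then $\bar M_a<m_a\le M_a$, which forces $m_a>sM$. By (6), every $b_i$ has exposure at least $\min\{Y,sM\}/\zeta$.

The exposures in $\mathcal B$ are independent of $Y$. By (4) and Fact 1, this last event has probability at most
$$\mathbb E\varphi(\min\{Y,sM\}/\zeta)\le\zeta^{\Gamma r}\,\mathbb E\varphi(\min\{Y,sM\})\le e^{\eta}\,\mathbb E[\varphi(Y)\mid Y\le sM].$$
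The final step uses that $\varphi$ is nonincreasing.

The set $\mathcal G$ has exactly $p-u-1$ items with index below $p$, so $Y\le\max_{p\le a\le g}m_a$. Hence $\mathbb P(Y>sM)\le p\ell/\nu\le\eta$, and the conditional expectation is at most $\Phi/(1-\eta)$. Adding the excluded probability $\delta/2+\delta/20$ completes the proof. ∎

### Proof of Lemma 2

By averaging, we may take the competitor to be deterministic. Let $\mathcal D$ be its sorted records, and let $\pi$ assign items to records. If record $i$ has exposure $m_{(i)}$ and $n_{i,+}$ positive indicators out of $n_i$, the joint density of $(\mathcal D,\pi)$ is
$$\omega(\pi)=\prod_i f_{\pi(i)}(m_{(i)})\,\theta_{\pi(i)}^{\,n_{i,+}}(1-\theta_{\pi(i)})^{n_i-n_{i,+}}.$$
By Assumption 1, an exchange that moves the better of two items to the more exposed record does not decrease the product of the $f$ factors.

Since the level is not easy,
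$$\sum_{a\in\mathcal G}\Lambda_a(\bar M_a)\le(p-1)\ell+\sum_{a=p}^g\big(\Lambda_a(M_a)+\Lambda_a(sM)\big)\le2K\ell.$$
By (4), it follows that
$$\sum_{a\in\mathcal G}\Lambda_a(s\bar M_a)\le\eta/8.\tag{7}$$
Call $a\in\mathcal G$ *high* if $\theta_a-\theta_g>st$, and *near* otherwise. A high item has $\bar M_a=M_a<M/s^2$, and its index is smaller than that of every near item.

**Step 1: A reference event.** Call a record *active* if it holds an item of $\mathcal G\cup\mathcal B$ and has exposure at most $s^3M$. Let $R$ be the event that all items of $\mathcal G$ are in active records and at least $r$ items of $\mathcal B$ have exposure in $(Y,s^3M]$. Clearly $\mathbb P(R)\le\Phi$.

Let $\mathcal E_1$ be the event that $m_a\le s\bar M_a$ for all $a\in\mathcal G$. By (7), $\mathbb P(\mathcal E_1)\ge1-\eta$. On $\mathcal E_1$, all items of $\mathcal G$ are active and $Y\le s^2M$. Every $b\in\mathcal B$ has $\Lambda_b(s^2M)\le\Lambda_g(s^2M)\le1$, so on $\mathcal E_1$,
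$$S_b(s^3M)\le\frac2\nu S_b(s^2M)\le\frac{\eta}{K}S_b(Y).$$
By Fact 1, given exposures in $\mathcal G$ that satisfy $\mathcal E_1$, the probability of $R$ is at least $(1-\eta)\varphi(Y)$. Both $\varphi(Y)$ and the indicator of $\mathcal E_1$ are nonincreasing in these exposures. Harris's inequality gives
$$\mathbb P(R\cap\mathcal E_1)\ge(1-\eta)^2\Phi.\tag{8}$$

Let $h=k-u$. On $R$ there are at least $h$ active records. Let $T$ be the $h$ most exposed of them. Only $p-u-1=h-r$ items of $\mathcal G$ have exposure above $Y$, so on $R$ the set $T$ holds at least $r$ bad items.

Let $O$ be the active records among the competitor's first $k$ choices. Form a set $C$ of exactly $h$ active records by a fixed rule, padding $O$ if $|O|\le h$ and trimming it otherwise. Both $T$ and $C$ depend only on $\mathcal D$ and the set of active records. We claim:

> (∗) If all items of $\mathcal G$ are active and $C$ holds at least $r$ bad items, the competitor fails.

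This is immediate if $C\subseteq O$. If $O\subseteq C$, every good item among the first $k$ choices is safe or lies in $C$. So there are at most $u+h-r=k-r$ of them.

**Step 2: High items are outnumbered.** For a high item $a$, let $N_a$ be the number of near items with exposure in $(m_a,sm_a]$. Let $H_a$ be the number of high items with exposure at least $m_a$. Let $\mathcal E_2$ be the event that
$$N_a\ge(K/\eta)H_a\quad\text{for every high } a \text{ with } m_a\le sM_a.$$
We show that $\mathcal E_2$ fails with probability at most $3Le^{-\ell}$. We may assume that a high item exists.

Let $S_H$ and $S_N$ be the sums of $S_a$ over the high and near items, and let $M'=M/s$. Every high item has $sM_a<M'$. So (7) gives $\sum_{\text{high}}\Lambda_a(M')\le\eta/8$. Consequently $S_H(M')\le\eta/8$, and every near item has $\Lambda_b(M')\le1$.

The definition of $M$ gives $\sum_{\text{near}}\Lambda_b(M)\ge p\ell-\eta/8\ge2$. By (4), $\sum_{\text{near}}\Lambda_b(M')\ge2\nu$, and hence $S_N(M')\ge\nu$. Summing (5) over pairs of a high and a near item shows that $S_H/S_N$ is nondecreasing. For every $m\le M'$, we obtain
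$$S_N(m)\ge\nu,\qquad S_H(m)\le\frac{\eta}{16K}S_N(m).\tag{9}$$

Fix a high item $a$. We have $\Lambda_a(m_a)\le\ell$ except with probability $e^{-\ell}$. Condition on $m_a=m\le sM_a$ with $\Lambda_a(m)\le\ell$. Every near item then has $\Lambda_b(m)\le\ell$, so
$$S_b(sm)\le\frac{1+\ell}{\nu}S_b(m)\le\frac12S_b(m).$$
Thus $N_a$ is a sum of independent indicators with mean at least $S_N(m)/2$. By the Chernoff bound, $N_a\ge S_N(m)/4$ except with probability $e^{-\nu/16}\le e^{-\ell}$.

Also, $\mathbb E e^{H_a-1}\le e^{2S_H(m)}$. So $H_a\le2S_H(m)+2\ell$ except with probability $e^{-\ell}$. By (9) and the definition of $\nu$, this bound is at most $\eta S_N(m)/(4K)$. A union bound over $a$ proves the claim.

Let $\mathcal E_3$ be the event that every record is typical for its own item. By Hoeffding's inequality, it fails with probability at most $2Le^{-\ell}$. For $W=R\cap\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, inequality (8) gives
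$$\mathbb P(W)\ge(1-2\eta)\Phi-\delta/8.\tag{10}$$

**Step 3: The competitor rarely finds a high item.** Fix $\mathcal D$, the set of active records, and a record $j\in C$. Consider an assignment $\pi\in W$ that puts a high item $a$ in record $j$.

Exchange $a$ with any of the $N_a$ near items counted in Step 2. Both records have exposure at most $s^2M_a$, and the two attraction probabilities differ by at most $\theta_a-\theta_g$. Since $4c^2s^2\le Q$, Fact 3 applies to both records. The better item moves to the more exposed record. So the new assignment $\pi'$ satisfies $\omega(\pi')\ge e^{-\eta/K}\omega(\pi)\ge\omega(\pi)/2$.

The exchange stays within $\mathcal G$, so it preserves the active set and the event $R$. Under $\pi'$, exactly $H_a$ high items are in records more exposed than $j$. Hence $\pi'$ determines the value of $H_a$ and arises from at most $H_a$ such assignments $\pi$. Each $\pi$ has $N_a\ge(K/\eta)H_a$ images. Therefore
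$$\sum_\pi\omega(\pi)\le\sum_\pi\frac{2}{N_a}\sum_{\pi'\text{ from }\pi}\omega(\pi')\le\frac{2\eta}{K}\sum_{\pi'\in R}\omega(\pi'),$$
where all assignments have the fixed active set. Summing over $j\in C$ and over active sets, and integrating over $\mathcal D$, gives
$$\mathbb P(W,\ C\text{ holds a high item})\le2\eta\,\mathbb P(R)\le2\eta\Phi.\tag{11}$$

**Step 4: Otherwise it cannot improve on the exposure order.** Again fix $\mathcal D$ and the active set. Fix a matching between $T\setminus C$ and $C\setminus T$. In each pair, the record in $T$ is the more exposed one.

Call a pair *mixed* if it holds one near item and one item of $\mathcal B$. Call two assignments equivalent if they differ only by exchanges within mixed pairs. Consider an equivalence class of positive weight that contains some $\pi\in W$ with no high item in $C$. Normalize $\omega$ to a probability on this class. Because $\omega$ is a product over records, the mixed pairs are oriented independently.

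In a mixed pair, both exposures are at most $s^3M$, and the attraction probabilities differ by at most $(s+1)t\le2st$. Since $s^3M(2st)^2=Q$ and $\pi\in\mathcal E_3$, Fact 3 applies to both records. Together with Assumption 1, it shows that for each mixed pair,
$$\mathbb P(\text{its bad item is in }C)\ge e^{-\eta/K}\,\mathbb P(\text{its bad item is in }T).$$

Outside the mixed pairs, $C$ holds at least as many bad items as $T$. Indeed, if an unmixed pair has a bad item in $T$, its item in $C$ is neither near nor high, so it is bad. Fact 1 now gives, within the class,
$$\mathbb P(C\text{ holds at least } r \text{ bad items})\ge e^{-\eta}\,\mathbb P(T\text{ holds at least } r\text{ bad items}).$$

Every member of the class keeps all items of $\mathcal G$ active. So by (∗), the event on the left implies failure. The event on the right contains every member of the class that lies in $W$. Summing over these disjoint classes and over active sets, and integrating over $\mathcal D$, gives
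$$\mathbb P(\text{the competitor fails})\ge e^{-\eta}\,\mathbb P(W,\ C\text{ holds no high item}).$$
The lemma follows from (10) and (11). ∎

### Proof of Theorem 3

The claim is immediate if $g<p$ or the level is easy. Otherwise, Lemmas 1 and 2 give
$$\mathbb P(\hat A\text{ fails})\le\frac{e^{2\eta}}{(1-\eta)(1-4\eta)}\Big(\mathbb P(\tilde A\text{ fails})+\frac\delta8\Big)+\frac{11\delta}{20}.$$
The leading factor is convex in $\eta$, equals $1$ at $\eta=0$, and is below $3/2$ at $\eta=1/20$. So it is at most $1+10\eta=1+\varepsilon$. The additive terms total at most $3\delta/16+11\delta/20<\delta$. ∎

### Proof of Corollary 4

Let $v_k=u_k-u_{k+1}$. Then $U(A)=\sum_k\sum_{p\le k}v_k(\theta_{p,k}(A))$. Since $\theta_{p,k}(A)\le\theta_p$, telescoping gives
$$U(A_*)-U(A)=\sum_{k=1}^K\sum_{p=1}^k\sum_{g=p}^{L-1}\big(v_k(\theta_g)-v_k(\theta_{g+1})\big)\,\mathbf 1\{\theta_{p,k}(A)<\theta_g\}.$$
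The coefficients are nonnegative and sum to at most $U(A_*)$. Applying (3) to each term proves the first claim. For $V=1-e^{-U}$, the second claim follows from
$$(1-V(A_*))\big(U(A_*)-U(A)\big)\le V(A_*)-V(A)\le U(A_*)-U(A).\qquad∎$$

### Proof of Theorem 5

The rule draws artificial exposures that track the counts. For $y>0$, define
$$\bar n(y)=\max_j n_j\min\{1,(j/y)^\alpha\},\qquad \psi(y)=\bar n(y)\,y^{-1/\ell}.$$
The function $\bar n$ is nonincreasing and constant on $(0,1]$. It satisfies $n_i\le\bar n(i)\le Dn_i$ and $\bar n(y)\le z^\alpha\bar n(zy)$ for $z\ge1$. Hence
$$z^{1/\ell}\le\psi(y)/\psi(zy)\le z^{\alpha+1}.$$

Draw $L$ independent exponentials of mean $L$, sort them as $y_1<\dots<y_L$, and give record $i$ the exposure $\psi(y_i)$. Because the matching of items to records is uniform, the items' exposures are i.i.d., with $\Lambda(m)=\psi^{-1}(m)/L$. So Assumption 1 holds, and Assumption 2 holds with $\gamma=1/(\alpha+1)$ and $\Gamma=\ell$.

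We use three bounds on the $y_i$.

- Splitting the exponentials into $i$ groups of size at least $L/(2i)$ gives $\mathbb P(y_i>4\ell i)\le ie^{-2\ell}\le e^{-\ell}$.
- For $i>4\ell$, a union bound over subsets of size $i$ gives $\mathbb P(y_i<i/(4\ell))\le(e/(4\ell))^i\le e^{-\ell}$.
- Finally, $\mathbb P(y_1<e^{-\ell})\le e^{-\ell}$.

Outside an event of probability $3Le^{-\ell}$, none of these deviations occurs. Then $y_i^{-1/\ell}\in[e^{-2},e]$, and for all $i$,
$$n_i/B\le\psi(y_i)\le Bn_i,\qquad B=e^2D(4\ell)^\alpha.$$

By Hoeffding's inequality, the sample means satisfy Assumption 3 with $\sigma^2=B\ell$. Run Algorithm 1 on the artificial exposures, with equality in (2), and set $\lambda'=B\lambda$. On the event above, $\lfloor n_i/\lambda'\rfloor\le\lfloor\psi(y_i)/\lambda\rfloor$, so a $\lambda$-competitor can simulate any rule in the statement. Theorem 3 then applies, with an extra additive term of at most $3(1+\varepsilon)Le^{-\ell}\le\delta$. ∎

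## Appendix C: Proof of Theorem 6

Throughout, the $\xi_a$ are independent standard exponentials, and failure means choosing a suboptimal item.

**(a)** Let $m_a=1/\xi_a$. Give half of the items attraction $3/4$ and the other half $1/4$. A bad item has sample mean $1$ with probability at least $(e^{-1/2}-e^{-1})/4>0.059$. For a good item, this probability is at most $3(1-e^{-1})/4<0.475$. By the law of large numbers, the fraction of bad items among the MLE's maximizers converges to a limit above $0.11$.

The competitor picks the largest sample mean among items with exposure at least $L^{3/4}$. A good item is among them except with probability $e^{-L^{1/4}/2}$. Each has at least $\lfloor L^{1/4}\rfloor$ indicators. So all their sample means lie on the correct side of $1/2$, except with probability $Le^{-\lfloor L^{1/4}\rfloor/8}$.

**(b)** Take two items with $\theta_1=1/2+1/\mu$ and $\theta_2=1/2$, and with exposures $m_1=\mu/(\delta\xi_1)$ and $m_2=\mu/\xi_2$. Picking the more exposed item fails with probability $\delta/(1+\delta)$. So (3) bounds the failure probability of Algorithm 1 by $5\delta/2$.

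As $\mu\to\infty$, the variables $2\sqrt{m_a}(\hat\theta_a-1/2)$ converge to independent standard normals. Algorithm 1 picks item 2 whenever the variable of item 2 is above $2c$ and that of item 1 is below $2c$. The limiting probability of this event is at least $\mathbb P(Z>2c)/2$.

**(c)** Set
$$n_1=\lceil32\log(4/\delta)\rceil,\quad L=2n_1^2,\quad n_0=\lceil32\log(16L)\rceil,\quad \mu=3\lambda n_0,$$
and let $m_a=\mu/\xi_a$. All items have attraction $1/2$, except for one special item.

First give the special item attraction $3/4$. A competitor picks the largest sample mean among records with at least $n_0$ indicators. It fails with probability at most $e^{-3}+Le^{-n_0/32}\le1/8$. By (3), for $\delta\le1/10$, the rule picks the special item with probability at least $0.7$. That item's exposure exceeds $5\mu$ with probability at most $1/5$. So with probability at least $1/2$, the rule picks it and it has at most $5\mu$ indicators.

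Now change its attraction to $1/4$. The likelihood of each such outcome is multiplied by at least $3^{-5\mu}$. So the rule fails with probability at least $3^{-5\mu}/2$.

In this second instance, a competitor picks the larger sample mean of the two most exposed records. Both have at least $n_1$ indicators, except with probability $2e^{-L\mu/(2\lambda n_1)}\le\delta/2$. The comparison then errs with probability at most $2e^{-n_1/32}\le\delta/2$. So (3) requires $3^{-5\mu}\le5\delta$, which means
$$\lambda\ge\frac{\log(1/(5\delta))}{15n_0\log3}.$$
Since $n_0=O(\log\log(1/\delta))$, the claim follows.

**(d)** We use a variant of Cover's guessing problem [9]. Consider the two-item instances $\{1/2,1/4\}$ and $\{1/2,3/4\}$. If the item whose attraction is not $1/2$ has no indicators, the data have the same law in both instances. The correct choices, however, are opposite.

Suppose first that both exposures have distribution function $F$. Then any rule fails with probability at least $F(1)/2$ on one of the instances. A competitor can compare the sample mean of the more exposed item with the midpoint of the two known attractions. With $n_1$ as in (c), it fails with probability at most $F(\lambda n_1)^2+\delta/4$. So (3) requires
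$$F(1)\le3F(\lambda n_1)^2+3\delta.$$
Let $\Lambda=-\log F$ be continuous, equal to $\log10$ on $[1,\max\{1,\lambda n_1\}]$, and proportional to $1/m$ on either side. This violates the displayed inequality when $\delta\le1/50$. It satisfies Assumption 1 and the right inequality in Assumption 2.

Finally, drop Assumption 1. In both instances, give the item of attraction $1/2$ the exposure $\mu/\xi_1$, and give the other item $1/(\mu\xi_2)$. Assumption 2 holds. As $\mu\to\infty$, a competitor identifies the items from their exposures with probability tending to one. The larger of any rule's two failure probabilities is at least $1/2-o(1)$, which contradicts (3). ∎
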